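# Constraint Reactions Exist at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representer theorem of Gnecco, Gori, Melacci, and Sanguineti expands the solution to a learning problem with hard holonomic constraints on constraint reactions. It assumes that the unknown solution is smooth, that a Jacobian matrix is nonsingular along it, and that there are fewer constraints than tasks. We remove these three assumptions for almost every value of the right-hand sides of the constraints. The constraints may be nonconvex, bilateral or unilateral, and imposed on different sets. The exceptional set, which can be nonempty, does not depend on the examples, the loss, or the regularizer. For polynomial constraints, the theorem also holds at any prescribed right-hand side once a sufficiently small positive tolerance is allowed. We then determine the true interior smoothness of the solution. For a regularizer of order $k\ge2$ in dimension $d<2k$, the sharp Sobolev exponent is $\max\{k+1,\,2k-d/2\}$.

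## 1 Introduction

Prior knowledge about a learning task often consists of relations that must hold at every input. A density is nonnegative, class memberships obey logic rules, and two classifiers must agree. Gnecco, Gori, Melacci, and Sanguineti [14, 15] proved that the smoothest function obeying such *hard holonomic constraints* is obtained by convolving a kernel with *constraint reactions*. Each reaction is the gradient of a constraint weighted by a Lagrange multiplier.

Their result [14, Theorem 2] concerns $m$ constraints on $n>m$ tasks and a regularizer of order $k$. The minimizer $f^o$ must be of class $\mathscr C^{2k}$, and the gradients of the active constraints with respect to the tasks must be linearly independent along $f^o$. The convolution formula also needs every constraint to be imposed on all of $\mathbb R^d$. A variant with distributional multipliers [14, Theorem 3] keeps the rank condition and requires the Jacobian to be infinitely smooth along $f^o$. Table 1 shows how easily these assumptions fail.

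**Table 1** Three common constraints and the obstruction to applying [14, Theorem 2].

| | Constraint | Obstruction |
|---|---|---|
| i | coherence, $f_1f_2-b(x)\ge c$ | the Jacobian vanishes somewhere on the constraint surface, for a whole interval of values of $c$ |
| ii | logic rule, $f_1f_2(1-f_3)=0$ with $0\le f_j\le1$ | $m>n$, and the gradient of the rule vanishes where $f_1=f_2=0$ |
| iii | lower bound, $f\ge\psi(x)$ | the solution need not be $\mathscr C^{2k}$, and the multiplier need not be a function |

The aim of this paper is a representer theorem that assumes nothing about the solution. We call the vector $c$ of right-hand sides the *level*. Theorem 1 shows that, at almost every level, every local minimizer is an expansion on constraint reactions. The Jacobian condition then becomes a conclusion (Proposition 2). Theorems 2 and 3 replace the smoothness assumption by a sharp regularity result.

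Multiplier rules in Banach spaces [6, 20], including those that give measures for pointwise inequalities [10], assume a constraint qualification. The kernel methods of Aubin-Frankowski and Szabó [3, 4] treat affine constraints and represent the solution to a tightened problem. In finite dimensions, Spingarn and Rockafellar [18] deduced generic qualification from Sard's theorem, and Bolte, Hochart, and Pauwels [8] showed that one tolerance parameter suffices for semialgebraic programs. We use their ideas in Proposition 1, but these do not settle the holonomic case. Sard's theorem at a fixed input excludes a null set of levels, and example *i* shows that the union of these sets can be an interval. Our main observation (Lemma 1) is that the remaining singular points cannot lie on the graph of any feasible Sobolev function.

For scalar obstacle problems of higher order, the gain of one derivative goes back to Frehse [12]; see also [17] and the survey [11]. We extend it to nonconvex systems that mix equalities and inequalities. For the biharmonic operator, Caffarelli and Friedman [9] showed that second derivatives have no a priori modulus of continuity, and Aleksanyan [2] gave a solution no better than $\mathscr C^{2,1/2}$. We know of no earlier example with a smooth obstacle showing that the Sobolev gain can be exactly one derivative.

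Section 2 formulates the problem and states the representer and regularity theorems. Section 3 deals with the uniqueness of the reactions. Section 4 returns to the examples of Table 1, and Section 5 is a discussion. The longer proofs are in three appendices.

## 2 Learning from Hard Constraints and Its Representer Theorems

Let $\mathscr X$ be $\mathbb R^d$ or a bounded Lipschitz domain, and let $k>d/2$ be an integer. We write $H^s:=\mathscr W^{s,2}$ and $\mathscr F:=H^k(\mathscr X,\mathbb R^n)$. Elements of $\mathscr F$ are extended to continuous functions in $H^k(\mathbb R^d,\mathbb R^n)$ [1]. The objective is

$$
\mathscr L(f):=\frac12\sum_{j=1}^n\gamma_j\langle Pf_j,Pf_j\rangle+\sum_{\kappa=1}^{m_d}V_\kappa(f(x_\kappa)). \tag{1}
$$

Here $P$ is a vector of differential operators of order at most $k$ with constant real coefficients, $\langle\cdot,\cdot\rangle$ is the $L^2(\mathscr X)$ inner product, and $\gamma_j>0$. The supervised points $x_\kappa$ lie in $\mathscr X$, and $V_\kappa\in\mathscr C^1(\mathbb R^n)$. The case $m_d=0$ is that of [14, Theorem 2].

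Put $\gamma:=\operatorname{diag}(\gamma_j)$ and $L:=\sum_rP_r^\star P_r$. We call $P$ *coercive* if $\langle Pu,Pu\rangle^{1/2}$ is an equivalent norm on $H^k(\mathscr X)$. Then $L$ is elliptic of order $2k$ and this norm has a reproducing kernel $K$. For $\mathscr X=\mathbb R^d$, one has $K(x,z)=g(x-z)$, where $g$ is the free-space Green's function of $L$.

The indices $1,\dots,m$ are divided into a bilateral set $B$ and a unilateral set $U$. The constraints are

$$
\forall x\in\mathscr X_i:\qquad \phi_i(x,f(x))=c_i\quad(i\in B),\qquad \phi_i(x,f(x))\ge c_i\quad(i\in U), \tag{2}
$$

where $\phi_i\in\mathscr C^{k+1}(\mathbb R^d\times\mathbb R^n)$ and $m$ is arbitrary. By continuity we may take the sets $\mathscr X_i\subseteq\operatorname{cl}(\mathscr X)$ closed. We assume that there is a countable family of disjoint smooth submanifolds of $\mathbb R^d$, called *strata*, such that each $\mathscr X_i$ is a union of strata. This covers $\mathbb R^d$, finite sets, boxes, balls, and any finite collection of closed semialgebraic sets [7]. Local minimizers are understood in the norm of $\mathscr F$.

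### 2.1 Regular Levels

Let $A(x,y):=\{i: x\in\mathscr X_i,\ \phi_i(x,y)=c_i\}$.

**Definition 1.** Let $x$ belong to a stratum $S$, let $y\in\mathbb R^n$ satisfy the constraints imposed at $x$, and let $\theta\in\mathbb R^{A(x,y)}\setminus\{0\}$. The triple $(x,y,\theta)$ is a *degeneracy* if $(x,y)$ is a critical point of the restriction of $\sum_i\theta_i\phi_i$ to $S\times\mathbb R^n$. It is *signed* if $\theta_i\ge0$ for every unilateral index $i$. The level $c$ is *regular* if there are no signed degeneracies, and *strongly regular* if there are no degeneracies.

Unlike the Jacobian condition of [14], this definition involves derivatives in $x$ as well as in $y$. It depends only on the constraints and the strata.

The *$\varepsilon$-relaxation* of (2) replaces each unilateral constraint by $\phi_i-c_i\ge-\varepsilon$, and each bilateral one by the pair $\pm(\phi_i-c_i)\ge-\varepsilon$. By the *polynomial case* we mean that the $\phi_i$ are polynomials and that there are finitely many strata, all semialgebraic.

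**Proposition 1.** *(i) If the $\phi_i$ are of class $\mathscr C^{d+n}$, then almost every $c\in\mathbb R^m$ is strongly regular.*

*(ii) In the polynomial case, the levels that are not strongly regular lie in the zero set of a nonzero polynomial.*

*(iii) Fix any $c$. If the $\phi_i$ are of class $\mathscr C^\infty$, then the $\varepsilon$-relaxation is regular for almost every $\varepsilon>0$. In the polynomial case it is regular for all but finitely many $\varepsilon$.*

*Proof.* By Sard's theorem [16], the critical values of a $\mathscr C^r$ map from a $p$-dimensional manifold to $\mathbb R^q$ form a null set when $r>\max\{p-q,0\}$.

(i) A degeneracy with $A=A(x,y)$ makes $(c_i)_{i\in A}$ a critical value of $(\phi_i)_{i\in A}$ on $S\times\mathbb R^n$. There are countably many pairs $(S,A)$.

(ii) These sets of critical values are now finite in number, and semialgebraic by the Tarski–Seidenberg theorem. A null semialgebraic set lies in an algebraic hypersurface [7].

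(iii) We treat the weights as variables, a device also used in [5]. Write the relaxed constraints as $\psi_l\ge-\varepsilon$, and normalize a signed degeneracy so that $\sum_l\theta_l=1$. All active $\psi_l$ have the value $-\varepsilon$. Hence $(x,y,\theta)$ is a critical point of $\sum_{l\in A}\theta_l\psi_l(x,y)$ on $S\times\mathbb R^n\times\{\sum_l\theta_l=1\}$, with critical value $-\varepsilon$. Sard's theorem applies again, and a null semialgebraic subset of $\mathbb R$ is finite. □

The next lemma passes from derivatives in $(x,y)$ to derivatives in $y$ alone. As in [14], $\nabla_f\phi_i$ denotes the gradient in the second argument.

**Lemma 1.** *Let $f\in\mathscr F$ satisfy (2), let $x_0$ lie in a stratum $S$, and put $y_0=f(x_0)$. Suppose that $\theta\in\mathbb R^{A(x_0,y_0)}\setminus\{0\}$ and*

$$
\sum_i\theta_i\nabla_f\phi_i(x_0,y_0)=0.
$$

*If $\theta_i\ge0$ for every unilateral $i$, or if $f$ is differentiable at $x_0$, then $(x_0,y_0,\theta)$ is a degeneracy.*

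*Proof.* Since $k$ and $d$ are integers, $k-d/2\ge1/2$. So $H^k(\mathbb R^d)$ embeds in the Hölder space $\mathscr C^{0,1/2}$. By density, $f$ is the sum of a smooth function and a function of arbitrarily small Hölder norm. Therefore

$$
|f(x)-y_0|^2=o(|x-x_0|).
$$

The function $\Phi:=\sum_i\theta_i(\phi_i-c_i)$ is of class $\mathscr C^2$, and both $\Phi$ and $\nabla_f\Phi$ vanish at $(x_0,y_0)$. Taylor's formula gives

$$
\Phi(x,f(x))=\nabla_x\Phi(x_0,y_0)\cdot(x-x_0)+o(|x-x_0|). \tag{3}
$$

Recall that $S\subseteq\mathscr X_i$ for all $i\in A(x_0,y_0)$. In the first case, the left side of (3) is nonnegative on $S$. Moving in both directions along curves in $S$ through $x_0$ shows that $\nabla_x\Phi(x_0,y_0)$ is orthogonal to $S$, as required.

In the second case, each function $\phi_i(\cdot,f(\cdot))$ with $i\in A(x_0,y_0)$ is differentiable at $x_0$ and attains its minimum over $S$ there. Its derivative along $S$ vanishes, and so does that of $\Phi(\cdot,f(\cdot))$. The conclusion follows from (3). □

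The first case has no smoothness to spare. For $d=1$, the constraint $f_1^2-f_2^2-x=0$ has no degeneracies. It is satisfied by $f(x)=(\sqrt{x_+},\sqrt{(-x)_+})$, along which the Jacobian vanishes at $x=0$. This function lies in $H^s_{\rm loc}$ for every $s<1$.

### 2.2 The Representer Theorem

For a local minimizer $f^o$ of (1) under (2), set

$$
a_i(x):=\nabla_f\phi_i(x,f^o(x)),\qquad Z_i:=\{x\in\mathscr X_i:\phi_i(x,f^o(x))=c_i\},\qquad v_\kappa:=-\nabla V_\kappa(f^o(x_\kappa)).
$$

The action of a distribution $\lambda$ on $u$ is written $\lambda[u]$. Since $a_i\in H^k_{\rm loc}$, the product $a_i\lambda$ is defined for $\lambda\in H^{-k}_{\rm loc}$. Fix a nonnegative $\beta\in\mathscr C_0^\infty(\mathbb R^d)$ equal to $1$ near the origin, and let $\beta_R:=\beta(\cdot/R)$.

**Theorem 1.** (REPRESENTER THEOREM AT ALMOST EVERY LEVEL). *Let $c$ be a regular level, as almost every level is when the $\phi_i$ are also of class $\mathscr C^{d+n}$. Then the following hold for every local minimizer $f^o$ of (1) under (2).*

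*(i) There exist $\lambda_1,\dots,\lambda_m\in H^{-k}_{\rm loc}(\mathbb R^d)$ such that, for all compactly supported $\eta\in H^k(\mathbb R^d,\mathbb R^n)$,*

$$
\sum_j\gamma_j\langle Pf^o_j,P\eta_j\rangle=\sum_i\lambda_i[a_i\cdot\eta]+\sum_\kappa v_\kappa\cdot\eta(x_\kappa). \tag{4}
$$

*Each $\lambda_i$ annihilates the compactly supported $H^k$ functions that vanish on $Z_i$. For $i\in U$ it is a nonnegative Radon measure on $Z_i$. In particular,*

$$
\gamma Lf^o=\sum_ia_i\lambda_i+\sum_\kappa v_\kappa\,\delta(\cdot-x_\kappa)\qquad\text{on }\mathscr X. \tag{5}
$$

*(ii) If $P$ is coercive, then*

$$
f^o(x)=\gamma^{-1}\sum_\kappa v_\kappa K(x,x_\kappa)+\lim_{R\to\infty}\gamma^{-1}\sum_i\lambda_i\big[\beta_R\,K(x,\cdot)\,a_i\big], \tag{6}
$$

*with convergence in $\mathscr F$. The cutoff and the limit can be omitted when the sets $Z_i$ are bounded.*

*(iii) If $P$ is coercive, the last term of (6) is a limit in $\mathscr F$ of finite sums of functions $\alpha\,\gamma^{-1}a_i(z)K(\cdot,z)$, where $z\in Z_i$, $\alpha\in\mathbb R$, and $\alpha\ge0$ for $i\in U$.*

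*Proof.* See Appendix 1. □

The proof uses only the absence of signed degeneracies on the graph of $f^o$. It is also local. Let $\hat{\mathscr X}$ denote any open subset of $\mathscr X$ that is either contained in or disjoint from each $\mathscr X_i$. Treating $\hat{\mathscr X}$ as a stratum, one obtains (5) on $\hat{\mathscr X}$ with no assumption on the shape of the sets $\mathscr X_i$.

In this form the theorem contains [14, Theorem 2], with the opposite sign convention for the multipliers. The Jacobian condition assumed there excludes degeneracies on the graph. If moreover $f^o\in\mathscr C^{2k}$ and $m_d=0$, solving (5) for the multipliers shows that they are continuous functions.

### 2.3 Smoothness of the Solution

Let $\hat{\mathscr X}_0:=\hat{\mathscr X}\setminus\{x_1,\dots,x_{m_d}\}$.

**Theorem 2.** (REGULARITY OF THE SOLUTION AND OF THE MULTIPLIERS). *In the setting of Theorem 1, let the $\phi_i$ be of class $\mathscr C^\infty$ and let $L$ be elliptic of order $2k$.*

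*(i) One has $f^o\in H^{k+1}_{\rm loc}(\hat{\mathscr X}_0)$. In particular, $f^o\in\mathscr C^1(\hat{\mathscr X}_0)$.*

*(ii) All the multipliers, including the bilateral ones, are Radon measures on $\hat{\mathscr X}$. Moreover, $f^o\in H^s_{\rm loc}(\hat{\mathscr X})$ for every $s<2k-d/2$.*

*(iii) The solution and the multipliers are of class $\mathscr C^\infty$ on $\hat{\mathscr X}_0\setminus\bigcup_{i\in U}Z_i$.*

*Proof.* See Appendix 2. □

For smooth bilateral constraints, (iii) makes the $\mathscr C^{2k}$ assumption of [14] automatic on $\hat{\mathscr X}_0$. For unilateral constraints that assumption is false in general, as Section 4.3 shows.

## 3 Support Constraint Machines

Theorem 1 lets us carry the terminology of [14] over to every regular level.

**Definition 2.** The distribution $\omega_i:=a_i\lambda_i$ is the *reaction* of the $i$-th constraint. The constraint is a *support constraint* if $\omega_i\neq0$.

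For $\mathscr X=\mathbb R^d$, $m_d=0$, and bounded sets $Z_i$, formula (6) reads $f^o=\gamma^{-1}\sum_ig*\omega_i$. Uniqueness of the reactions is deduced in [14, Proposition 1] from the Jacobian condition. We can now prove that condition.

**Proposition 2.** *Let $c$ be strongly regular and let $f^o$ be a local minimizer. Take $\mathscr O=\mathbb R^d$ if $k>d/2+1$, or $\mathscr O=\hat{\mathscr X}_0$ under the assumptions of Theorem 2. Then, at every $x\in\mathscr O$, the vectors $a_i(x)$ with $x\in Z_i$ are linearly independent. Consequently, at most $n$ constraints are active at $x$, and $f^o$ determines the multipliers and the reactions uniquely on $\mathscr O$.*

*Proof.* The function $f^o$ is differentiable on $\mathscr O$, by the Sobolev embedding or by Theorem 2 (i). By the second case of Lemma 1, a linear dependence would give a degeneracy.

Near $x$, only the constraints active at $x$ can have nonzero multipliers. For these indices, inverting the Gram matrix of the $a_i$ gives local $H^k$ fields $r_l$ with $a_i\cdot r_l=\delta_{il}$. Taking $\eta=ur_l$ in (4) determines $\lambda_l[u]$ for every $u$ supported near $x$. □

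## 4 Case Studies

### 4.1 Input-Dependent Constraints

Impose $f_1f_2-b(x)\ge c$, or the corresponding equality, on a closed ball, with $b$ smooth. The strata are the open ball and its boundary. Whenever $-c$ is a value of $b$ on the ball, the constraint surface contains points $(x,0)$ at which the Jacobian vanishes. A degeneracy requires in addition that $x$ be a critical point of $b$ on its stratum. So Theorem 1 applies whenever $-c$ is a regular value of $b$ on both strata.

Some exceptional levels are unavoidable. Take $n=1$, a coercive $P$, the constraint $|x|^2-f(x)^2\ge0$ on $\mathbb R^d$, and the loss $\frac12(f(0)-1)^2$. Feasibility forces $f(0)=0$, so $f^o=0$ and $a_1=0$. Equation (5) would read $0=\delta$. Thus no multiplier exists at $c=0$, which is the only level of this constraint that is not regular.

### 4.2 Logic Rules with a Tolerance

Translate any finite set of rules into polynomial constraints by the product T-norm, add the bounds $0\le f_j\le1$, and impose them on closed semialgebraic sets. By Proposition 1 (iii), there is $\varepsilon_0>0$ such that Theorem 1 applies to the $\varepsilon$-relaxation for every $\varepsilon\in(0,\varepsilon_0)$. The same $\varepsilon_0$ works for all examples, losses, and regularizers.

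The exact problem is recovered in the limit by a standard argument. Suppose that it is feasible, that $P$ is coercive, and that $V_\kappa\ge0$. Weak convergence in $\mathscr F$ implies pointwise convergence, so the exact and relaxed problems have global minimizers. The relaxed minimizers $f_\varepsilon$ are bounded, because $\mathscr L(f_\varepsilon)$ does not exceed the exact minimum. Any weak limit along a sequence $\varepsilon\to0$ is exactly feasible, hence optimal by lower semicontinuity. The norms then converge too, so the convergence is strong.

### 4.3 A Single Lower Bound

Every level of the constraint $f-\psi\ge c$ is strongly regular. This simplest case already shows that the exponent $\max\{k+1,2k-d/2\}$ in Theorem 2 cannot be increased.

**Theorem 3.** (SHARPNESS OF THE SOBOLEV EXPONENT). *Let $\mathscr X=\mathbb R^d$, $n=1$, $m_d=0$, and $k\ge2$, and let $P$ be any coercive operator. There is $\psi\in\mathscr C^\infty(\mathbb R^d)$ such that (1) has a unique minimizer $f^o$ under $f\ge\psi$, and the following holds on every neighborhood of the origin.*

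*(i) If $2k-d\ge3$, then $f^o\notin H^{2k-d/2}$.*

*(ii) If $2k-d\in\{1,2\}$, then $f^o\notin H^s$ for every $s>k+1$.*

*Proof.* See Appendix 3. □

For instance, with a second-order regularizer in dimension two or three, the solution always lies in $H^3_{\rm loc}$ and may lie in no $H^{3+\varepsilon}_{\rm loc}$.

## 5 Discussion

Outside a null set of levels, the expansion on constraint reactions needs no rank condition, no smoothness of the minimizer, and no bound on the number of constraints. The reason is a property of the hypothesis space. To pass through a generic singular point of the constraints, a feasible function must vary at least like a square root, and functions in $H^k$ with integer $k>d/2$ cannot do so.

The results have three limitations. A level of practical interest may be exceptional, as happens with exact logic rules or redundant equalities, and Theorem 1 then applies to the relaxed problem. Theorem 2 is an interior result, so on the boundaries of the sets $\mathscr X_i$ the bilateral multipliers are only shown to lie in $H^{-k}_{\rm loc}$. Finally, we do not determine the sharp exponent for $k=d=1$.

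## Appendix 1

This appendix proves Theorem 1. We first record some facts used here and in Appendix 2. On a ball $Q$, let

$$
Y_0:=\mathscr C^0(\operatorname{cl}Q),\qquad Y_j:=\mathscr W^{j,2k/j}(Q)\quad(1\le j\le2k-1).
$$

Then $Y_k=H^k(Q)$. Since $2k>d$, the Sobolev embeddings give $Y_{j+1}\subset Y_j$. Thus a derivative of order $r\le j$ of a function in $Y_j$ lies in $L^{2k/r}$. The Leibniz rule, the chain rule, and Hölder's inequality then show that $Y_j$ is an algebra, and that $u\mapsto G(\cdot,u)$ is continuous on $Y_j$ when $G$ is of class $\mathscr C^j$ near the graph of $u$.

Write $f=f^o$ and $u_i:=\phi_i(\cdot,f)-c_i$. The derivative of (1) at $f$ is

$$
\ell(\eta):=\sum_j\gamma_j\langle Pf_j,P\eta_j\rangle-\sum_\kappa v_\kappa\cdot\eta(x_\kappa).
$$

*Step 1: local coordinates.* Fix $x_0\in\mathbb R^d$ and let $A:=\{i:x_0\in Z_i\}$, which may be empty. By Lemma 1, the vectors $a_i(x_0)$, $i\in A$, satisfy no nontrivial linear relation whose unilateral coefficients are nonnegative. So the bilateral vectors are independent, and their span misses the convex hull of the unilateral ones. Separation gives $w_0\in\mathbb R^n$ with

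$$
a_i(x_0)\cdot w_0=0\quad(i\in A\cap B),\qquad a_i(x_0)\cdot w_0\ge2\quad(i\in A\cap U).
$$

Complete $(\phi_i)_{i\in A\cap B}$ by linear functions of $y$ to a map $\Theta(x,y)\in\mathbb R^n$ with $D_y\Theta(x_0,f(x_0))$ invertible. The map $(x,y)\mapsto(x,\Theta(x,y))$ has a local inverse $(x,z)\mapsto(x,\Psi(x,z))$ of class $\mathscr C^{k+1}$.

Choose a ball $Q$ centered at $x_0$, of radius at most $1$, such that the graph of $f$ over $\operatorname{cl}Q$ lies in this coordinate neighborhood and $\operatorname{cl}Q$ misses $Z_i$ for $i\notin A$. The matrix $J:=D_y\Theta(\cdot,f)$ and its inverse lie in $H^k(Q)$. Columns of $J^{-1}$ provide fields $r_l$ with $a_i\cdot r_l=\delta_{il}$ for $i,l\in A\cap B$. Put $w:=w_0-\sum_l(a_l\cdot w_0)r_l$. After shrinking $Q$, we have on $\operatorname{cl}Q$

$$
a_i\cdot w=0\quad(i\in A\cap B),\qquad a_i\cdot w\ge1\quad(i\in A\cap U). \tag{7}
$$

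*Step 2: feasible variations.* We claim that $\ell(\eta)\ge0$ whenever $\eta\in H^k$ has compact support in $Q$ and

$$
a_i\cdot\eta=0\ \text{ on }Z_i\quad(i\in B),\qquad a_i\cdot\eta\ge0\ \text{ on }Z_i\quad(i\in U). \tag{8}
$$

Take $\zeta\in\mathscr C_0^\infty(Q)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}\eta$. Fix $\tau>0$ and let $\tilde\eta:=\eta+\tau\zeta w$. For small $t>0$, define

$$
f_t:=\Psi\big(\cdot,\Theta(\cdot,f)+tJ\tilde\eta\big)\ \text{ on }Q,\qquad f_t:=f\ \text{ elsewhere}.
$$

On $Q$,

$$
f_t-f=t\int_0^1D_z\Psi\big(\cdot,\Theta(\cdot,f)+stJ\tilde\eta\big)\,ds\;J\tilde\eta .
$$

Since $D_z\Psi$ is of class $\mathscr C^k$, it follows that $f_t=f+t\tilde\eta+o(t)$ in $H^k$, and that $|f_t-f-t\tilde\eta|\le Ct^2|\tilde\eta|^2$ pointwise.

We check that $f_t$ is feasible for small $t$. For $i\in A\cap B$ we have $\phi_i(\cdot,f_t)=\phi_i(\cdot,f)+t\,a_i\cdot\tilde\eta$, which equals $c_i$ on $\mathscr X_i=Z_i$. The other bilateral constraints are not imposed on $Q$. For $i\in U\setminus A$, the function $u_i$ is bounded below by a positive constant on $\mathscr X_i\cap\operatorname{cl}Q$. For $i\in A\cap U$,

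$$
\phi_i(\cdot,f_t)-c_i\ge u_i+t\,a_i\cdot\tilde\eta-Ct^2|\tilde\eta|^2\qquad\text{on }\mathscr X_i\cap Q.
$$

The right side is nonnegative, for all sufficiently small $t$, on each of three parts of this set.

- Outside $\operatorname{supp}\eta$, it is at least $t\tau\zeta-C't^2\tau^2\zeta^2$, by (7).
- Where $a_i\cdot\tilde\eta>\tau/2$, it is at least $t\tau/2-C't^2$.
- The remaining part is compact and misses $Z_i$, by (7) and (8). So $u_i$ has a positive lower bound there.

Local minimality now gives $\ell(\tilde\eta)\ge0$. Letting $\tau\to0$ proves the claim.

*Step 3: local multipliers.* Fix a nonnegative $\chi\in\mathscr C_0^\infty(Q)$. Let $T$ be the space of all $\eta\in H^k(Q,\mathbb R^n)$ with $a_i\cdot\eta=0$ on $Z_i\cap\operatorname{cl}Q$ for $i\in B$. Let $Z$ be the disjoint union of the compact sets $Z_i\cap\operatorname{cl}Q$, $i\in U$. Define $\Gamma:T\to\mathscr C^0(Z)$ by $\Gamma\eta=(a_i\cdot\eta)_{i\in U}$.

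By Step 2, $\Gamma\eta\ge0$ implies $\ell(\chi\eta)\ge0$. So $\Gamma\eta\mapsto\ell(\chi\eta)$ is a well-defined positive functional on $\Gamma(T)$. This subspace contains $\Gamma w\ge1$, and by the M. Riesz extension theorem the functional extends to a positive functional on $\mathscr C^0(Z)$. We obtain finite nonnegative measures $\lambda_i$ on $Z_i\cap\operatorname{cl}Q$, $i\in U$, such that

$$
\ell_1(\eta):=\ell(\chi\eta)-\sum_{i\in U}\lambda_i[a_i\cdot\eta]
$$

vanishes on $T$. The functional $\ell_1$ is bounded on $H^k(Q,\mathbb R^n)$.

Set $\lambda_i[u]:=\ell_1(ur_i)$ for $i\in A\cap B$, and $\lambda_i:=0$ for $i\in B\setminus A$. For every $\eta$, the field $\eta-\sum_{i\in A\cap B}(a_i\cdot\eta)r_i$ lies in $T$. Hence

$$
\ell(\chi\eta)=\sum_{i=1}^m\lambda_i[a_i\cdot\eta].
$$

If $i\in A\cap B$ and $u$ vanishes on $Z_i\cap\operatorname{cl}Q$, then $ur_i\in T$, so $\lambda_i[u]=0$.

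*Step 4: conclusion.* Cover $\mathbb R^d$ by a locally finite family of such balls. Let $\chi$ run through a subordinate smooth partition of unity, and add the local multipliers. This proves (i).

For coercive $P$, give $\mathscr F$ the inner product $\sum_j\gamma_j\langle Pf_j,P\eta_j\rangle$. The Riesz representative of $\ell$ is

$$
F:=f-\gamma^{-1}\sum_\kappa v_\kappa K(\cdot,x_\kappa).
$$

Apply (4) to $\beta_RK(x,\cdot)$ times each coordinate vector. This shows that the function under the limit in (6) is the Riesz representative of $\eta\mapsto\ell(\beta_R\eta)$. For bounded $\mathscr X$, this functional equals $\ell$ when $R$ is large. For $\mathscr X=\mathbb R^d$, it converges to $\ell$ in $H^{-k}$. This proves (ii).

Finally, a field $\eta\in\mathscr F$ has a nonnegative inner product with all the sums in (iii) exactly when it satisfies (8). In that case (i) gives $\ell(\beta_R\eta)\ge0$, and so $\ell(\eta)\ge0$. By the bipolar theorem, $F$ lies in the closure of the convex cone formed by those sums. □

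## Appendix 2

This appendix proves Theorem 2. Only the constraints imposed on $\hat{\mathscr X}$ play a role. We use three standard facts [19, Chapter 13].

- *Elliptic regularity.* If $Lu\in\mathscr W^{r,p}_{\rm loc}$, with $r\in\mathbb Z$ and $1<p<\infty$, then $u\in\mathscr W^{r+2k,p}_{\rm loc}$. For $p=2$, any real $r$ is allowed.
- *Gagliardo–Nirenberg inequality.* Locally, a derivative of order $q$, with $1\le q\le r$, of a function in $L^\infty\cap\mathscr W^{r,p}$ lies in $L^{pr/q}$.
- *Product estimate.* $\|uv\|_{H^k}\le C(\|u\|_\infty\|v\|_{H^k}+\|v\|_\infty\|u\|_{H^k})$.

*Proof of (i).* We use difference quotients, as in the scalar obstacle problem [12]. Let $\chi$ be a smooth cutoff supported in a ball whose closure lies in $\hat{\mathscr X}_0$. For small $h\in\mathbb R^d$, put

$$
D_hu:=u(\cdot+h)-u,\qquad \chi_h:=\chi(\cdot-h),\qquad E:=\|\chi D_hf\|_{H^k}.
$$

Constants below do not depend on $h$. We test (4) with

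$$
\eta:=D_{-h}(\chi^2D_hf)=-\chi^2D_hf-\chi_h^2D_{-h}f.
$$

The left side is $(\gamma LD_hf)[\chi^2D_hf]$. The commutator of $L$ with $\chi$ maps $H^{k-1}$ to $H^{-k}$, and $\|D_hf\|_{H^{k-1}}\le C|h|$. By Gårding's inequality, the left side is therefore at least $c_0E^2-C|h|^2$ for some $c_0>0$.

For the right side, let $b_i:=\nabla_x\phi_i(\cdot,f)$. Taylor's formula gives

$$
D_hu_i=a_i\cdot D_hf+b_i\cdot h+R_{i,h},
$$

where $R_{i,h}$ is the quadratic form with matrix $\int_0^1(1-t)D^2\phi_i(\cdot+th,f+tD_hf)\,dt$, evaluated at $(h,D_hf)$. This matrix is bounded in $H^k$ on the ball. We obtain

$$
a_i\cdot\eta=-\big(\chi^2D_hu_i+\chi_h^2D_{-h}u_i\big)+(\chi^2-\chi_h^2)\,b_i\cdot h+\chi^2R_{i,h}+\chi_h^2R_{i,-h}.
$$

The expression in the first parentheses vanishes for $i\in B$ and is nonnegative on $Z_i$ for $i\in U$. So the first term contributes at most $0$ to $\lambda_i[a_i\cdot\eta]$. The second term is $O(|h|^2)$ in $H^k$.

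Let $W:=\chi\,(h,D_hf)$, and note that $\chi_h\,(-h,D_{-h}f)=-W(\cdot-h)$. By the product estimate, the last two terms have $H^k$ norm at most $C\|W\|_\infty\|W\|_{H^k}$. Here $\|W\|_{H^k}\le E+C|h|$ and $\|W\|_{L^2}\le C|h|$. Since $k>d/2$, for every $\varepsilon>0$ we also have

$$
\|W\|_\infty\le\varepsilon\|W\|_{H^k}+C_\varepsilon\|W\|_{L^2}.
$$

As $\lambda_i\in H^{-k}_{\rm loc}$, these bounds give

$$
c_0E^2\le C\varepsilon E^2+C_\varepsilon\big(|h|E+|h|^2\big).
$$

Choosing $\varepsilon$ small yields $E\le C|h|$. Hence $\chi\nabla f\in H^k$. □

*Proof of (ii).* Let $N$ be the matrix whose rows are the bilateral $a_i$, and let $\lambda_B$ be the vector of their multipliers. Equation (5) reads

$$
\gamma Lf=N^\top\lambda_B+\mu, \tag{9}
$$

where the vector measure $\mu$ collects the unilateral and supervised terms. If there are no bilateral constraints, (ii) and (iii) follow at once from elliptic regularity. Otherwise $N$ has full row rank, by Lemma 1. With $G:=(N\gamma^{-1}N^\top)^{-1}$, we get

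$$
\lambda_B=G\,\big(NLf-N\gamma^{-1}\mu\big). \tag{10}
$$

Differentiating the bilateral constraints gives $N\partial_lf=-b^{(l)}$, where $b^{(l)}$ has the components $(\partial_{x_l}\phi_i)(\cdot,f)$. Write $L=L_0+\sum_lL_l\partial_l$, with $L_0$ a constant and each $L_l$ of order at most $2k-1$. With $[L_l,N]v:=L_l(Nv)-NL_lv$, we have

$$
NLf=L_0Nf-\sum_lL_lb^{(l)}-\sum_l[L_l,N]\partial_lf. \tag{11}
$$

Suppose that $f\in Y_j$ locally, where $k\le j\le2k-1$. This holds for $j=k$. Then $N$, $G$, and $b^{(l)}$ also lie in $Y_j$ locally. We claim that, for test functions $u$ supported in a fixed ball compactly contained in $\hat{\mathscr X}$,

$$
|(NLf)[u]|\le C\|u\|_{Y_{2k-1-j}}. \tag{12}
$$

For the first two terms of (11), it suffices to move at most $2k-1-j$ derivatives onto $u$.

For the commutator, first replace $N$ and $f$ by arbitrary smooth functions. Its action on $u$ is then a linear combination of integrals

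$$
\int D^\alpha N\,D^{\alpha'}f\;u,\qquad|\alpha|,|\alpha'|\ge1,\quad|\alpha|+|\alpha'|\le2k. \tag{13}
$$

At most one of the two orders exceeds $j$, and it does so by at most $2k-1-j$. If it does, integrate by parts to reduce it to $j$. The other factor then has order at most $2k-j\le j$, the function $u$ has order at most $2k-1-j$, and the total order is still at most $2k$. Hölder's inequality bounds each integral by $C\|N\|_{Y_j}\|f\|_{Y_j}\|u\|_{Y_{2k-1-j}}$. The map $(N,f)\mapsto[L_l,N]\partial_lf$ is continuous from $H^k\times H^k$ to distributions, so approximation proves (12).

By density, (12) extends to $u\in H^k$ with compact support in the ball. Since $Y_{2k-1-j}$ is an algebra that contains $H^k$ and embeds in $Y_0$, formulas (9) and (10) show that $\lambda_B$ and $Lf$ satisfy the same bound.

If $j\le2k-2$, this means that $Lf\in\mathscr W^{\,j+1-2k,\;2k/(j+1)}_{\rm loc}$, and elliptic regularity gives $f\in Y_{j+1}$ locally. By induction we reach $j=2k-1$. The bound then says that $\lambda_B$ and $Lf$ are Radon measures. Measures belong to $H^r_{\rm loc}$ for all $r<-d/2$, and one more application of elliptic regularity proves (ii). □

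*Proof of (iii).* On the set in question, $\mu=0$. Let $p:=2k/(2k-1)$. We have shown that $f\in\mathscr C^1\cap\mathscr W^{r,p}_{\rm loc}$ for $r=2k-1$. In particular, the Leibniz expansion in (13) now holds in $L^1_{\rm loc}$.

Assume that $f\in\mathscr C^1\cap\mathscr W^{r,p}_{\rm loc}$ for some $r\ge2k-1$. Then $f$, $N$, $G$, $b^{(l)}$, and their gradients all lie locally in $L^\infty\cap\mathscr W^{r-1,p}$. By (9)–(11) and (13), both $Lf$ and $\lambda_B$ are sums of products of derivatives of these functions and gradients, of total order at most $2k-2$. The Gagliardo–Nirenberg and Hölder inequalities place such products in $\mathscr W^{r+1-2k,p}_{\rm loc}$. Hence $f\in\mathscr W^{r+1,p}_{\rm loc}$. By induction $f$ is smooth, and so is $\lambda_B$ by (10). □

## Appendix 3

This appendix proves Theorem 3. Write $(u,v)_P:=\langle Pu,Pv\rangle$, with norm $\|\cdot\|_P$. By coercivity, the symbol $\sigma(\xi)$ of $L$ is comparable to $(1+|\xi|^2)^k$. If the closed convex set $\{v\in H^k:v\ge\psi\}$ is nonempty, it has a unique element $f$ of least norm, characterized by

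$$
(f,v-f)_P\ge0\qquad\text{for all }v\in H^k\text{ with }v\ge\psi. \tag{14}
$$

For continuous $\psi$, it follows that $Lf$ is a nonnegative measure supported in $\{f=\psi\}$.

*Proof of (i).* The function $|\xi|^2/\sigma(\xi)$ is integrable, so $g$ has bounded continuous second derivatives. Also, $g$ is even. Thus $\psi(x):=g(0)-M|x|^2$ lies below $g$ for large $M$. If $v\ge\psi$, then $(g,v-g)_P=v(0)-g(0)\ge0$. Hence $f^o=g$. The claim follows from $Lg=\delta\notin H^{-d/2}$. □

For (ii) we construct small obstacles with very rough reactions and add them up.

**Lemma 2.** *Let $k\ge2$ and $2k-d\in\{1,2\}$. Fix an open ball $Q$, a closed ball $\mathscr K$, an integer $r\ge1$, and numbers $s>k+1$ and $\varepsilon,\Lambda>0$. There exist $f\in H^k(\mathbb R^d)$ and $\psi\in\mathscr C^\infty(\mathbb R^d)$ such that:*

*(a) $\psi\le f$, with equality outside $Q$;*

*(b) $Lf$ is a nonnegative measure supported in $Q\cap\{f=\psi\}$;*

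*(c) $\|f\|_{H^k}+\|\psi\|_{\mathscr C^r(\mathscr K)}\le\varepsilon$;*

*(d) $\|Lf\|_{H^{s-2k}}\ge\Lambda$, the value $+\infty$ being allowed.*

*Proof.* Center $Q$ at the origin, and let $Q'$ be a smaller concentric open ball. Write $x=(x',x'')$ with $x'\in\mathbb R^{2k-2}$. Let $\nu:=\delta(x')\rho(x'')$, where $\rho\ge0$ is smooth and nonzero and $\operatorname{supp}\nu\subset Q'$. If $d=2k-2$, the variable $x''$ is absent and $\nu=\delta$.

The function $F:=g*\nu\in H^k$ has Fourier transform $\hat\rho(\xi'')/\sigma(\xi)$. The integral of $(1+|\xi|^2)^{1-k}$ over $\xi'\in\mathbb R^{2k-2}$ diverges, so

$$
F\notin H^{k+1}. \tag{15}
$$

On the other hand, $(1+|\xi|)^\alpha(1+|\xi''|)^q\hat F(\xi)$ is integrable for all $\alpha<2$ and all $q$. Therefore

$$
F_1(x):=F(0,x'')+\nabla_{x'}F(0,x'')\cdot x'
$$

is smooth. Fourier inversion and the inequality $|e^{it}-1-it|\le2|t|^\alpha$ give $|F-F_1|\le C_\alpha|x'|^\alpha$ for $1\le\alpha<2$. It follows that

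$$
0\le e_M:=\sup_x\big(F_1(x)-F(x)-M|x'|^2\big)\le C'_\alpha M^{-\alpha/(2-\alpha)}.
$$

So $e_M$ decays faster than every power of $M$ as $M\to\infty$.

Choose a smooth $\zeta\ge0$ that vanishes on $\operatorname{supp}\nu$ and equals $1$ outside $Q'$. Choose $\chi\in\mathscr C_0^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ near $\operatorname{cl}Q'$. The smooth obstacle

$$
p_M:=F_1-M|x'|^2-\zeta
$$

equals $F$ on $\operatorname{supp}\nu$ and satisfies $p_M\le F+e_M-\zeta$. For large $M$, it therefore lies below $F+e_M\chi$. Let $f_M$ be the function of least norm above $p_M$. Since $(f_M-F,F)_P=\int(f_M-F)\,d\nu\ge0$,

$$
\|f_M-F\|_P^2\le\|f_M\|_P^2-\|F\|_P^2\le\|F+e_M\chi\|_P^2-\|F\|_P^2\le Ce_M. \tag{16}
$$

In particular, $f_M\to F$ uniformly. For large $M$ we thus have $f_M>p_M$ outside $Q'$, so $Lf_M$ is supported in $Q'$. By interior elliptic estimates, $f_M$ is smooth outside $\operatorname{cl}Q'$, and its derivatives are bounded on compact subsets of that region uniformly in $M$. Hence

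$$
\psi_M:=\chi p_M+(1-\chi)f_M
$$

is smooth, the pair $(f_M,\psi_M)$ satisfies (a) and (b), and

$$
\|f_M\|_{H^k}+\|\psi_M\|_{\mathscr C^r(\mathscr K)}\le C_0M.
$$

Suppose that $\|f_M\|_{H^s}\le CM$ for all large $M$. Put $\vartheta:=1/(s-k)\in(0,1)$. Interpolation and (16) give

$$
\|f_{2M}-f_M\|_{H^{k+1}}\le C(e_M+e_{2M})^{(1-\vartheta)/2}M^\vartheta.
$$

The right side is summable over $M=2^l$, which would put $F$ in $H^{k+1}$ and contradict (15).

So there are arbitrarily large $M$ with $\|Lf_M\|_{H^{s-2k}}\ge\Lambda C_0M/\varepsilon$. Multiplying one such pair $(f_M,\psi_M)$ by $\varepsilon/(C_0M)$ proves the lemma. □

*Proof of (ii).* For $j\ge1$, let $Q_j$ be the ball of radius $2^{-j-3}$ centered at $(2^{-j},0,\dots,0)$. The doubled balls are disjoint. Choose a smooth $\chi_j$ that equals $1$ on $Q_j$ and is supported in its double. Let $s_j:=k+1+1/j$, and let $\Lambda_j$ be the norm of multiplication by $\chi_j$ on $H^{s_j-2k}$.

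Apply Lemma 2 with

$$
Q=Q_j,\quad\mathscr K=\{|x|\le j\},\quad r=j,\quad s=s_j,\quad\varepsilon=2^{-j},\quad\Lambda=j\Lambda_j,
$$

and call the resulting pair $(f^{(j)},\psi^{(j)})$. By (c), the series $f:=\sum_jf^{(j)}$ converges in $H^k$, and $\psi:=\sum_j\psi^{(j)}$ is smooth. By (a) and (b), $f\ge\psi$, with equality on the support of each measure $\mu_j:=Lf^{(j)}$. For $v\in H^k$ with $v\ge\psi$,

$$
(f,v-f)_P=\sum_j\int(v-\psi)\,d\mu_j\ge0.
$$

By (14), $f=f^o$.

Suppose that $f\in H^s$ near the origin for some $s>k+1$. Then $\chi_0Lf\in H^{s-2k}$ for a cutoff $\chi_0$ equal to $1$ near the origin. For large $j$ we have $s_j\le s$ and $\mu_j=\chi_j\chi_0Lf$. Therefore

$$
j\Lambda_j\le\|\mu_j\|_{H^{s_j-2k}}\le\Lambda_j\|\chi_0Lf\|_{H^{s-2k}},
$$

which is impossible as $j\to\infty$. □
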